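# UNRESTRICTED LEAST SQUARES FOR GENERIC SMOOTH TRANSITION REGRESSION TREES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The asymptotic theory of the Smooth Transition Regression Tree (STR-Tree) assumes a known architecture and a compact parameter space. This paper removes both assumptions. The data are IID, the regressors have a positive and sufficiently regular density on a box, and the errors are independent of the regressors and have finite variance. Least squares is taken over all trees with at most the true number of splits, with no bounds on leaf values, locations or slopes. For every architecture and every true parameter in an open set of full measure, the estimator recovers the architecture, is strongly consistent and is asymptotically normal. The exceptional set is not empty in general. If the errors have more than two moments, a penalty also selects the number of splits. The main step is an identification theorem that covers competing trees whose parameters diverge. The results extend to steep and sharp splits under explicit conditions, which include a bound on the leaf values when two sharp splits share a variable. Normality then holds for the leaf values and for each split whose slope is of smaller order than the sample size.

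**KEYWORDS.** Regression trees, smooth transition, identification, nonlinear least squares, non-compact parameter space.

## 1. INTRODUCTION

TREES WITH SOFT SPLITS connect recursive partitioning to parametric inference. The STR-Tree of da Rosa, Veiga, and Medeiros (2008), hereafter RVM, replaces each indicator in a regression tree by a logistic function. Their Theorems 1–3 state that the nonlinear least squares estimator (NLSE) exists, is strongly consistent and is asymptotically normal. They take the architecture as given, the parameter space as compact and the errors as Gaussian. Identification is attributed to an ordering of the location parameters, which turns out to be insufficient (Example 1).

Later work on related models also bounds the parameters. Nguyen, Ho, and Rinaldo (2024, 2025) derive least squares rates for softmax and hierarchical mixtures of experts on compact sets. Mendes (2026) proves consistent order selection for additive smooth transition regressions with bounded coefficients, slopes and locations. The identification results of Jiang and Tanner (1999) concern the conditional density of a mixture, whereas an STR-Tree specifies only a mean. Compactness is a real restriction in such models. Classes of sigmoidal networks are not closed, and nearby functions need not have nearby parameters (Petersen, Raslan, and Voigtlaender 2021).

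We show that, for almost every STR-Tree, nearby functions do have nearby parameters. If trees with no more splits than the true one converge to it in probability, then their architectures are eventually correct and their parameters converge. Under the sampling assumptions of Section 3.1, the conclusions of RVM's three theorems follow at almost every parameter, with no compact set, no known architecture and no Gaussian errors. We know of no earlier result of this kind for soft trees. Our assumption on the density of the regressors is stronger than that of RVM, but we need no moments of the regressors.

Two ingredients of the identification proof come from elsewhere. Recovering a sigmoidal network from its complex poles, under irrationality conditions on the weights, goes back to Fefferman (1994). Limits of exponential sums are a classical subject (Schmidt 1970), and we use an inequality of Borwein and Erdélyi (2000). We combine these tools to show that each true split attracts one split of any approximating sequence, which leaves no split free to degenerate.

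We also let the true slopes grow with the sample size $T$, or be infinite. The rate $1/T$ for a sharp threshold is classical (Chan 1993). Ekner and Nejstgaard (2013) reparameterize the logistic model so that the threshold model becomes a boundary point, and Song, Banerjee, and Kosorok (2016) fit a step to increasingly steep curves. The closest result is that of Amiri and Dachian (2021). For one transition of known width $w$ in a Poisson intensity, they find the location rate $\sqrt{w/T}$ and a change of regime at $w\asymp1/T$. We obtain the same rate and boundary when the widths and the tree are unknown.

Section 2 sets out the model. Section 3 contains the assumptions and main theorems. Section 4 allows a growing number of candidate variables. Section 5 gives examples and Section 6 concludes. All proofs are in the appendix.

## 2. REGRESSION TREES WITH SMOOTH AND SHARP SPLITS

### 2.1. Mathematical Formulation

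Let $x=(x_1,\dots,x_m)'$. An *architecture* is a finite binary tree with a splitting variable $s_j\in\{1,\dots,m\}$ at each parent node $j$. The root is node $0$, and the children of $j$ are $2j+1$ and $2j+2$. Each parent has a location $c_j\in\mathbb R$ and a *width* $w_j=1/\gamma_j\in[0,\infty)$, where $\gamma_j$ is the slope. Put $\theta_j=(c_j,w_j)$, $\Lambda(z)=1/(1+e^{-z})$ and

$$G(u;c,w)=\Lambda\big((u-c)/w\big)\ \text{ if } w>0,\qquad G(u;c,0)=1\{u>c\}.$$

We call $g_j(x)=G(x_{s_j};\theta_j)$ the *gate* of node $j$. The node is *smooth* if $w_j>0$ and *sharp* if $w_j=0$.

For any node $k$, let $B_k$ be the product over its ancestors $j$ of $g_j$ or $1-g_j$, according as the path to $k$ passes through $2j+1$ or $2j+2$. With leaf values $\beta_k$ and $\psi=(\beta,(\theta_j)_j)$, the regression function is

$$H(x;\psi)=\sum_{k\text{ leaf}}\beta_kB_k(x).$$

It is affine in each gate. The coefficient of $g_j$ is

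$$D_j=B_j\,(H_{2j+1}-H_{2j+2}),$$

where $H_k$ is the function of the subtree rooted at $k$.

### 2.2. The Search Class

Fix $\bar\beta\in(0,\infty]$. Let $\mathcal C_n$ consist of all trees, of any architecture, with at most $n$ splits and real leaf values satisfying $|\beta_k|\le\bar\beta$. Locations and widths are never restricted. The main case is $\bar\beta=\infty$, in which the leaf values are not restricted either. We use the same letter $f$ for a tree and its function, and write $N(f)$ for its number of splits.

## 3. MODEL BUILDING

### 3.1. Main Assumptions

The true architecture is fixed and has $N\ge1$ splits. We observe

$$y_t=H(x_t;\psi_T)+\varepsilon_t,\qquad t=1,\dots,T,\qquad \psi_T\to\psi_0.$$

The usual setting is $\psi_T=\psi_0$. A moving parameter allows slopes that grow with $T$, in which case $\psi_0$ has sharp nodes.

**ASSUMPTION 1.** *The $x_t$ are IID with a density $p$ that is positive and continuous on an open, possibly unbounded, box $\mathbb X$, and zero elsewhere. The univariate and bivariate marginal densities are bounded. The univariate marginals $\int p(u,x_{-s})\,dx_{-s}$ are continuous on the corresponding sides of $\mathbb X$.*

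**ASSUMPTION 2.** *The $\varepsilon_t$ are IID and independent of the regressors, with mean zero and variance $\sigma^2\in(0,\infty)$.*

Here $x_{-s}$ denotes the coordinates other than $x_s$. The size of the jump at a sharp node $j$ is measured by

$$\mu_j=\int D_j(c_j,x_{-s_j})^2\,p(c_j,x_{-s_j})\,dx_{-s_j}.$$

When $m=1$, the integral signs are omitted.

### 3.2. Identification

**DEFINITION 1.** *A parameter $\psi_0$ with $\max_k|\beta_k|<\bar\beta$ is* regular *if the following hold.*

- **(R1)** *If $f_n\in\mathcal C_N$ and $f_n(x)\to H(x;\psi_0)$ in probability under $p$, then $f_n$ eventually has the true architecture and its parameter tends to $\psi_0$.*
- **(R2)** *The sharp nodes have distinct pairs $(s_j,c_j)$, and each has $\mu_j>0$.*
- **(R3)** *The functions $B_k$ for the leaves, together with $\partial H/\partial c_j$ and $\partial H/\partial w_j$ for the smooth nodes, are linearly independent in $L^2(p)$.*

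Condition (R1) is stronger than ordinary identification, because the parameters of $f_n$ may diverge (Example 2). The following conditions can be checked directly.

**DEFINITION 2.** *A parameter $\psi_0$ with $\max_k|\beta_k|<\bar\beta$ is* generic *if the following hold.*

- **(G1)** *The leaf values are distinct.*
- **(G2)** *The pairs $(s_j,c_j)$ are distinct.*
- **(G3)** *For each variable, the slopes of the smooth nodes that use it are linearly independent over $\mathbb Q$.*
- **(G4)** *Each sharp node has $\mu_j>0$ and has no sharp child with the same variable. If two sharp nodes share a variable, then $\bar\beta<\infty$.*

**THEOREM 1.** *Under Assumption 1, every generic parameter is regular, and the set of regular parameters is open in the parameter space. In particular, when $\bar\beta=\infty$, the regular parameters form an open set of full Lebesgue measure among the smooth trees of each architecture.*

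### 3.3. Existence and Consistency

Let $Q_T(f)=\sum_{t=1}^T(y_t-f(x_t))^2$, and fix tolerances $\eta_T\in(0,1]$ with $\eta_T\to0$. The *NLSE* is any measurable $\hat f$ that minimizes $Q_T$ over $\mathcal C_N$ to within $\eta_T$.

The *penalized NLSE* uses neither $N$ nor a bound on $N$. It minimizes

$$Q_T(f)+\lambda_TN(f)^4$$

over $\bigcup_n\mathcal C_n$ to within $\eta_T$. Every statement about the penalized NLSE also assumes the following.

**ASSUMPTION 3.** *For some $q>2$, we have $E|\varepsilon_t|^q<\infty$, $\lambda_T/T\to0$ and $\lambda_T/(T^{2/q}\log^2T)\to\infty$.*

The choice $\lambda_T=T/\log T$ works for every $q>2$. The results below apply to both estimators, and $\hat\psi$ denotes the parameter of $\hat f$.

**THEOREM 2.** *Let Assumptions 1–2 hold and let $\psi_0$ be regular. Almost surely, $\hat f$ has the true architecture for all large $T$, and $\hat\psi\to\psi_0$. If $\psi_0$ has no sharp node, then almost surely the criterion attains its infimum for all large $T$.*

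**THEOREM 3.** *Let Assumptions 1–2 hold and let $\psi_0$ be regular. Then*

$$|\hat\beta-\beta_T|=O_p(T^{-1/2}),\qquad |\hat\theta_j-\theta_{jT}|=O_p\Big(\sqrt{w_{jT}/T}+1/T\Big).$$

**REMARK 1.** These rates cannot be improved uniformly. With Gaussian errors, moving one coordinate by its rate gives a bounded Kullback–Leibler divergence between the laws of the sample, by the envelope bound in Lemma 4. Le Cam's two-point argument then applies.

### 3.4. Asymptotic Normality

Suppose that $Tw_{jT}\to\tau_j\in[0,\infty]$ for each $j$, as always holds along a subsequence. Let $\mathbb J=\{j:\tau_j=\infty\}$, the set of nodes with $\gamma_{jT}=o(T)$. Define

$$\hat v=\Big(\sqrt T(\hat\beta-\beta_T),\ \big(\sqrt{T/w_{jT}}\,(\hat\theta_j-\theta_{jT})\big)_{j\in\mathbb J}\Big).$$

Let $S_T(x)$ be the matching vector of the functions $B_k$ and $\sqrt{w_{jT}}\,\partial H/\partial\theta_j$, $j\in\mathbb J$, evaluated at $\psi_T$.

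**THEOREM 4.** *Let Assumptions 1–2 hold and let $\psi_0$ be regular. Then $E[S_TS_T']$ tends to a positive definite matrix $\mathcal I$, and*

$$\hat v\xrightarrow{d}\mathrm N(0,\sigma^2\mathcal I^{-1}).$$

*The matrix $\mathcal I$ is block diagonal. One block contains the leaves and the nodes that are smooth at $\psi_0$. Each $j\in\mathbb J$ that is sharp at $\psi_0$ has its own block*

$$\mu_j\,\mathrm{diag}\Big(\frac16,\ \frac{\pi^2-6}{18}\Big).$$

**REMARK 2.** The restriction to $\mathbb J$ is necessary for this normalization. If $w_{jT}>0$ and $\tau_j<\infty$, then $\sqrt{T/w_{jT}}(\hat w_j-w_{jT})\ge-\sqrt{Tw_{jT}}$ is bounded below. It therefore has no nondegenerate normal limit.

For a fixed smooth tree, Theorems 1, 2 and 4 give the counterpart of RVM's Theorems 1–3.

**COROLLARY 1.** *Let Assumptions 1–2 hold, with $\bar\beta=\infty$ and $\psi_T=\psi_0$. For every architecture, the following holds for all smooth $\psi_0$ in an open set of full measure. Almost surely, an exact unrestricted minimizer exists for large $T$, has the true architecture and converges to $\psi_0$. Moreover,*

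$$\sqrt T(\hat\psi-\psi_0)\xrightarrow{d}\mathrm N\Big(0,\ \sigma^2\big(E[\nabla H\,\nabla H']\big)^{-1}\Big),$$

*where $\nabla H$ is the gradient in $\psi$ at $\psi_0$.*

The delta method gives the same statement in terms of slopes.

### 3.5. Confidence Intervals

Choose $b_T\to\infty$ with $b_T/T\to0$. Let $\tilde\psi$ be $\hat\psi$ with each width replaced by $\max(\hat w_j,b_T/T)$. Put

$$\tilde J=\sum_t\nabla H(x_t;\tilde\psi)\nabla H(x_t;\tilde\psi)',\qquad \hat\sigma^2=Q_T(\hat f)/T.$$

The interval for coordinate $i$ is $\hat\psi_i\pm z_{1-\alpha/2}\,\hat\sigma\,(\tilde J^{-1})_{ii}^{1/2}$, where $z_{1-\alpha/2}$ is the normal quantile. A wrong architecture or a singular $\tilde J$ counts as a failure to cover.

**THEOREM 5.** *Under Assumptions 1–2, each interval has asymptotic coverage at least $1-\alpha$, uniformly over any compact set of regular parameters. The set may contain both smooth and sharp splits. For leaf values, the coverage tends uniformly to $1-\alpha$.*

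## 4. MANY CANDIDATE VARIABLES

Suppose that the estimator may also split on the first $m_T\ge1$ of a sequence of irrelevant regressors $\xi_t=(\xi_{1t},\xi_{2t},\dots)$. The pairs $(x_t,\xi_t)$ are IID and independent of the errors.

**THEOREM 6.** *Let Assumptions 1–2 hold and let $\psi_0$ be generic. Suppose there is $\nu>0$ such that the conditional law given $x_t$ of any $N$ coordinates of $\xi_t$ is at least $\nu$ times Lebesgue measure on $(0,1)^N$. If $\log T\cdot\log(Tm_T)=o(T)$, then Theorems 2–4 hold for the NLSE. They hold for the penalized NLSE if, in addition, $T^{2/q}\log T\cdot\log(Tm_T)=o(\lambda_T)$.*

## 5. EXAMPLES

**EXAMPLE 1 (exceptional parameters).** Take three leaves, with parents $0$ and $2$ using the same variable and the same slope $\gamma$, and with $c_0\ne c_2$. Writing $a_j=e^{\gamma c_j}$, we have

$$(1-g_0)g_2=\frac{a_0}{a_0-a_2}(g_2-g_0).$$

The leaf functions therefore span the same space as $1,g_0,g_2$. Exchanging $c_0$ and $c_2$ and adjusting the leaf values gives the same regression function. Both parameters satisfy Assumption 4 of RVM, which orders only siblings, and no estimator is consistent at both. So (G3) cannot simply be omitted.

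Similarly, a sharp node and a sharp child that cut the same variable can be taken in either order. This explains the condition on children in (G4).

**EXAMPLE 2 (diverging parameters).** The one-split tree with location $0$, width $w$ and leaf values $2w$ and $-2w$ tends to the linear function $x_s$ as $w\to\infty$. Thus a convergent sequence of trees can have diverging parameters. Theorem 1 rules this out when the limit is a generic tree and the sequence has no extra splits.

**EXAMPLE 3 (the designs of RVM).** The eight trees in their Tables 1 and 2 have distinct leaf values and use each variable at most once. All are generic with $\bar\beta=\infty$, including the two with sharp splits.

## 6. CONCLUSIONS

At almost every smooth tree, least squares needs neither a compact parameter space nor knowledge of the architecture. The search over architectures leaves the limiting covariance unchanged. The results concern global minimizers and do not cover greedy growth by Lagrange Multiplier tests. We have not treated splits whose effect vanishes with $T$. For splits with slope of order $T$ or larger, we give rates and confidence intervals but no limit law.

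## REFERENCES

AMIRI, A., AND S. DACHIAN (2021): "On Smooth Change-Point Location Estimation for Poisson Processes," *Statistical Inference for Stochastic Processes*, 24; arXiv:2009.13968.

ANTHONY, M., AND P. L. BARTLETT (1999): *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

BORWEIN, P., AND T. ERDÉLYI (2000): "Pointwise Remez- and Nikolskii-Type Inequalities for Exponential Sums," *Mathematische Annalen*, 316, 39–60.

CHAN, K. S. (1993): "Consistency and Limiting Distribution of the Least Squares Estimator of a Threshold Autoregressive Model," *Annals of Statistics*, 21, 520–533.

DA ROSA, J. C., A. VEIGA, AND M. C. MEDEIROS (2008): "Tree-Structured Smooth Transition Regression Models," *Computational Statistics and Data Analysis*, 52, 2469–2488.

DEVROYE, L., L. GYÖRFI, AND G. LUGOSI (1996): *A Probabilistic Theory of Pattern Recognition*. Springer.

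EKNER, L. E., AND E. NEJSTGAARD (2013): "Parameter Identification in the Logistic STAR Model," Discussion Paper 13-07, University of Copenhagen.

FEFFERMAN, C. (1994): "Reconstructing a Neural Net from Its Output," *Revista Matemática Iberoamericana*, 10, 507–555.

JIANG, W., AND M. A. TANNER (1999): "On the Identifiability of Mixtures-of-Experts," *Neural Networks*, 12, 1253–1258.

KARPINSKI, M., AND A. MACINTYRE (1997): "Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks," *Journal of Computer and System Sciences*, 54, 169–176.

KIM, J., AND D. POLLARD (1990): "Cube Root Asymptotics," *Annals of Statistics*, 18, 191–219.

MENDES, E. F. (2026): "Consistent Order Selection under Non-Identifiability and Dependence," arXiv:2609.23220.

NGUYEN, H., N. HO, AND A. RINALDO (2024): "On Least Square Estimation in Softmax Gating Mixture of Experts," arXiv:2402.02952.

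——— (2025): "Convergence Rates for Softmax Gating Mixture of Experts," arXiv:2503.03213.

PETERSEN, P., M. RASLAN, AND F. VOIGTLAENDER (2021): "Topological Properties of the Set of Functions Generated by Neural Networks of Fixed Size," *Foundations of Computational Mathematics*, 21, 375–444.

SCHMIDT, E. (1970): "Zur Kompaktheit bei Exponentialsummen," *Journal of Approximation Theory*, 3, 445–454.

SONG, R., M. BANERJEE, AND M. R. KOSOROK (2016): "Asymptotics for Change-Point Models under Varying Degrees of Mis-Specification," *Annals of Statistics*, 44, 153–182.

VAN DER VAART, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press.

## APPENDIX A. PROOFS

### Appendix A.1. Auxiliary Results

We write $\|\cdot\|$ for the $L^2$ norm and $C$ for constants that may change. Our function classes are jointly Borel in parameter and argument, so suprema are measurable after completion. Note that $\psi_n\to\psi$ implies $H(\cdot;\psi_n)\to H(\cdot;\psi)$ almost everywhere.

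We use four published results.

- **(P1)** If $F(u)=a_0+\sum_{i=1}^na_ie^{r_iu}$, with real $a_i,r_i$, satisfies $|F|\le1$ on a subset of $[-1,1]$ of measure at least $3/2$, then $|F(0)|\le e^{Cn}$ with $C$ absolute (Borwein and Erdélyi 2000).
- **(P2)** Suppose that membership in a family of sets with $d$ real parameters is decided by at most $r$ arithmetic operations, exponentials and comparisons. Then the VC dimension is at most $Cr^2d^2$ (Karpinski and Macintyre 1997; Anthony and Bartlett 1999, Theorem 8.14).
- **(P3)** If a class of sets has at most $S$ traces on any $T$ points, then the empirical law $P_T$ satisfies $\Pr(\sup_A|P_T(A)-P(A)|>\delta)\le8Se^{-T\delta^2/32}$ (Devroye, Györfi, and Lugosi 1996, Theorem 12.5).
- **(P4)** For a class with envelope $F$ and $L^2$ bracketing numbers $N_{[\,]}$, we have $E\sup_h|\sqrt T(P_T-P)h|\le C\int_0^{\|F\|}(1+\log N_{[\,]}(u))^{1/2}du$ (van der Vaart 1998, Corollary 19.35).

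For two parameters of the true architecture, put $e_j=|\theta_j^*-\theta_j|$ and

$$d(\psi^*,\psi)^2=|\beta^*-\beta|^2+\sum_j\frac{e_j^2}{w_j+e_j},\qquad 0/0=0.$$

Changing one gate at a time gives

$$H(\cdot;\psi^*)-H(\cdot;\psi)=\sum_k(\beta_k^*-\beta_k)B_k^*+\sum_j(g_j^*-g_j)\tilde D_j. \tag{A.1}$$

Here $\tilde D_j$ is $D_j$ evaluated at $\beta$, with each other gate taken from either $\psi$ or $\psi^*$.

**LEMMA 1.** *Let $\theta=(c,w)$, $e>0$, $|\theta^*-\theta|\le e$ and $\ell=w+e$. Then*

$$|G(u;\theta^*)-G(u;\theta)|\le C(e/\ell)\exp\{-|u-c|/(4\ell)\}.$$

*If $e\le w/2$, then $|\nabla_\theta^rG(u;\theta^*)|\le Cw^{-r}\exp\{-|u-c|/(4w)\}$ for $r=1,2$.*

*Proof.* A derivative of order $r$ is $(w^*)^{-r}$ times a function of $z=(u-c^*)/w^*$ bounded by $C\exp(-|z|/2)$. If $e\le w/2$, then $w/2\le w^*\le2w$ and $|c^*-c|\le w/2$. This gives the second bound, and the mean value theorem gives the first. If $e>w/2$, then $e/\ell\ge1/3$, and both gates differ from $1\{u>c\}$ by at most $\exp(1-|u-c|/\ell)$. Q.E.D.

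Assume (R2) at $\psi_0$. For sequences $c_j\to c_{j0}$ and $0<\ell_j\to w_{j0}$, define

$$V_j(x)=\ell_j^{-1/2}\exp\{-|x_{s_j}-c_j|/(4\ell_j)\}.$$

For $i\ne j$ we have

$$EV_j^2+EV_i^2V_j^2=O(1),\qquad EV_j+EV_iV_j\to0\ \text{ if } w_{j0}=0. \tag{A.2}$$

Indeed, $V_j$ is bounded if $w_{j0}>0$. For sharp nodes on different variables, integrate against the bounded marginals. Sharp nodes on the same variable have different locations, so $\min(V_i,V_j)\to0$ uniformly.

**LEMMA 2.** *Assume (R2) and let $j$ be sharp at $\psi_0$. Then*

$$\mu(u;\psi)=\int D_j(u,x_{-s_j};\psi)^2p(u,x_{-s_j})\,dx_{-s_j}$$

*is continuous at $(c_{j0},\psi_0)$. Suppose that $\psi_n\to\psi_0$, $c_n\to c_{j0}$, $0<\ell_n\to0$, and $\varphi_n\to\varphi$ almost everywhere with an integrable bound. Then*

$$\ell_n^{-1}E\big[\varphi_n\big((x_{s_j}-c_n)/\ell_n\big)D_j(x;\psi_n)^2\big]\to\mu_j\int\varphi.$$

*Proof.* No other sharp node has the pair $(s_j,c_{j0})$. Hence $D_j(u,x_{-s_j};\psi)$ converges boundedly, for almost every $x_{-s_j}$, as $(u,\psi)\to(c_{j0},\psi_0)$. By Scheffé's lemma, $p(u,\cdot)\to p(c_{j0},\cdot)$ in $L^1$. This proves continuity. The last expression in the lemma equals $\int\varphi_n(z)\mu(c_n+\ell_nz;\psi_n)\,dz$. Since $\mu$ is bounded, dominated convergence applies. Q.E.D.

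**LEMMA 3.** *If (R2) and (R3) hold at $\psi_0$, there are a compact neighborhood $U$ of $\psi_0$ and $\kappa>0$ such that*

$$\|H(\cdot;\psi^*)-H(\cdot;\psi)\|^2\ge\kappa\,d(\psi^*,\psi)^2\qquad\text{for all }\psi,\psi^*\in U.$$

*Proof.* Otherwise there are $\psi_n\ne\psi_n^*$, both tending to $\psi_0$, such that (A.1) divided by $d_n=d(\psi_n^*,\psi_n)$ tends to zero in $L^2$. We pass to subsequences freely.

The differences of the leaf values and of the nodes smooth at $\psi_0$, divided by $d_n$, converge to a vector $v$. The corresponding terms converge boundedly, almost everywhere, to $v'S_0$, where $S_0$ lists the functions in (R3).

Now let $j$ be sharp at $\psi_0$. We may assume $e_j>0$, since otherwise its term is absent. Put $\ell_j=w_j+e_j$ and $z=(x_{s_j}-c_j)/\ell_j$. Its term is $r_{jn}\ell_j^{-1/2}\varphi_{jn}(z)\tilde D_j$, where

$$r_{jn}=\frac{e_j}{d_n\sqrt{\ell_j}}\to r_j\in[0,1],\qquad \varphi_{jn}(z)=\frac{\ell_j}{e_j}\Big[G\Big(z;\frac{c_j^*-c_j}{\ell_j},\frac{w_j^*}{\ell_j}\Big)-G\Big(z;0,\frac{w_j}{\ell_j}\Big)\Big].$$

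Lemma 1 gives $|\varphi_{jn}|\le C\exp(-|z|/4)$. Moreover, $\varphi_{jn}$ converges almost everywhere to a function $\varphi_j$ with $\int\varphi_j^2>0$. If $e_j/\ell_j\to0$, the limit is a nontrivial combination of $\Lambda'(z)$ and $z\Lambda'(z)$. Otherwise it is a nonzero multiple of the difference of two distinct gates.

By (A.2), every cross product involving a sharp node vanishes in the limit. By Lemma 2, the squared norm therefore tends to

$$\|v'S_0\|^2+\sum_jr_j^2\mu_j\int\varphi_j^2.$$

The normalization by $d_n$ prevents $v$ and all the $r_j$ from vanishing together. The limit is thus positive, a contradiction. Q.E.D.

**LEMMA 4.** *For $\psi\in U$ and $\delta>0$, consider the functions $H(\cdot;\psi^*)-H(\cdot;\psi)$ with $\psi^*\in U$ and $d(\psi^*,\psi)\le\delta$. They have an envelope of norm at most $C\delta$, and $N_{[\,]}(\rho\delta)\le(C/\rho)^C$ for $0<\rho\le1$. The constants do not depend on $\psi$ or $\delta$.*

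*Proof.* On this set,

$$e_j\le\bar e_j:=\delta\sqrt{w_j}+\delta^2,\qquad \bar e_j^2/(w_j+\bar e_j)\le2\delta^2. \tag{A.3}$$

The envelope bound follows from (A.1), Lemma 1 and the bounded marginals.

Cover the possible values of $\theta_j^*$ by $C\rho^{-4}$ discs of radius $\rho^2\bar e_j$, centered at possible values. If a center has width $\check w$, the oscillation of the gate over its disc has squared norm at most

$$C\rho^4\bar e_j^2/(\check w+\rho^2\bar e_j).$$

If $w_j\le16\delta^2$, this is at most $C\rho^2\bar e_j\le C\rho^2\delta^2$. Otherwise $\check w\ge w_j/2$, and it is at most $C\rho^4\delta^2$. Cover the leaf values by $C\rho^{-(N+1)}$ balls of radius $\rho\delta$. Now (A.1) gives brackets of size $C\rho\delta$, and rescaling $\rho$ completes the proof. Q.E.D.

### Appendix A.2. Proof of Theorem 1

Let $\psi_0$ be generic and write $f=H(\cdot;\psi_0)$. Condition (R2) is immediate.

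*Step 1: cells and the hardened tree.* The hyperplanes of the sharp nodes divide $\mathbb X$ into open boxes, called cells. On each cell, $f$ and the $D_j$ are polynomials in the smooth gates. By (G3), distinct monomials in the functions $\exp(-\gamma_jx_{s_j})$ are exponentials of distinct linear forms. Hence these functions, and therefore the smooth gates, are algebraically independent on every open set.

Define the *hardened tree* by replacing each smooth gate with the indicator that a new real coordinate, specific to that node, is positive. This is an ordinary tree on a larger box. Its values are the values of the cell polynomials at zeros and ones.

Every node of the hardened tree has a box with nonempty interior. This follows by induction from the root. It is clear for the children of a smooth node. For a sharp node $j$, the condition $\mu_j>0$ places $c_j$ in the closure of the relevant side of its box and inside the side of $\mathbb X$. By (G2), $c_j$ is then an interior point.

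We also record a fact about any tree that satisfies (G3) and whose hardened version has no empty leaf: *its leaf functions $B_k$ are linearly independent.* Indeed, a vanishing combination is the zero polynomial on each cell. Evaluating at zeros and ones shows that each coefficient vanishes.

*Step 2: each smooth node produces a pole.* Let $j$ be smooth and put $s=s_j$. On some cell, $D_j$ is a nonzero polynomial, because at suitable zeros and ones it is the difference of two distinct leaf values. For almost every $x_{-s}$ in the projection of that cell, it remains a nonzero polynomial in the gates on variable $s$. This is because some coefficient is a nonzero analytic function of $x_{-s}$.

Fix such an $x_{-s}$ and continue meromorphically in $x_s=\zeta$. The gate $g_j$ has simple poles at

$$\zeta_k=c_j+\mathrm i\pi w_j(2k+1),\qquad k\in\mathbb Z.$$

By (G2), the other gates are holomorphic at these points. Clearing denominators turns $D_j$ into a nonzero polynomial in $u_i=\exp\{-\gamma_i(\zeta-c_i)\}$, where $i$ ranges over the other smooth nodes on variable $s$. We have

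$$u_i(\zeta_k)=u_i(\zeta_0)\,\omega_i^k,\qquad\omega_i=\exp(-2\pi\mathrm i\gamma_i/\gamma_j).$$

By (G3), distinct monomials in the $\omega_i$ are distinct numbers. A Vandermonde determinant shows that $D_j(\zeta_k)\ne0$ for some $k$. The continuation of $f$ has a pole at this $\zeta_k$.

*Step 3: condition (R3).* Take a vanishing real combination of the functions in (R3). With $z=(\zeta-c_j)/w_j$, the contribution of the smooth node $j$ has the form $D_j\Lambda'(z)(a_1+a_2z)$. At the point found in Step 2, $z$ is nonzero and purely imaginary. This contribution therefore has a double pole unless $a_1=a_2=0$. Every other term is affine in $g_j$ and has at most a simple pole there. So all derivative coefficients vanish, and Step 1 shows that the leaf coefficients vanish too.

*Step 4: limits of trees along a line.* Let $f_n\in\mathcal C_N$ tend to $f$ in probability. To prove (R1), it suffices to obtain its conclusion along a further subsequence of any given subsequence. We may thus assume that the architecture of $f_n$ is fixed, that $f_n\to f$ almost everywhere, and that at each of its parent nodes

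$$(c_{in},w_{in})\to(c_i^*,w_i^*)\in[-\infty,\infty]\times[0,\infty].$$

Fix a variable $s$. Let $I$ be a compact interval of positive length in the $s$-th side of $\mathbb X$. Assume that $I$ contains no $c_i^*$ of a node on variable $s$ with $w_i^*=0$. For each node $i$ of $f_n$ on variable $s$, define a denominator on $I$ as follows.

- If $w_i^*=0$, let $A_{in}(u)=1+\exp(-|u-c_{in}|/w_{in})$, read as $1$ when $w_{in}=0$. Then $A_{in}\to A_i=1$ uniformly on $I$.
- If $w_i^*>0$, let $A_{in}(u)=a_{in}+(1-a_{in})\exp(-u/w_{in})$, where $a_{in}=\Lambda(-c_{in}/w_{in})$. Along a subsequence $a_{in}\to a_i\in[0,1]$, and $A_{in}\to A_i=a_i+(1-a_i)\exp(-u/w_i^*)$ uniformly on $I$.

Each $A_i$ is entire and positive on $\mathbb R$. It has complex zeros only if $c_i^*$ is finite and $0<w_i^*<\infty$. The zeros are then the points $c_i^*+\mathrm i\pi w_i^*(2k+1)$.

For large $n$, both $A_{in}$ and $g_{in}A_{in}$ are, on $I$, combinations of $1$ and one common real exponential. Since $f_n$ is affine in each gate,

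$$F_n(u)=f_n(u,x_{-s})\prod_iA_{in}(u)$$

is a real exponential sum with at most $2^N$ terms. For almost every $x_{-s}$, it converges almost everywhere on $I$ to the bounded function $F=f(\cdot,x_{-s})\prod_iA_i$.

The measure of the set $\{|F_n|>1+\sup|F|\}$ tends to zero. Apply (P1), after rescaling, to intervals centered at interior points of $I$. It shows that $F_n$ is eventually uniformly bounded on each compact subset of the interior. Thus $F_n\to F$ there in the sense of distributions.

Each $F_n$ solves an equation $L_n(d/du)F_n=0$, where $L_n$ is a polynomial of degree at most $2^N$. Scale its coefficient vector to have norm one. Along a subsequence $L_n\to L\ne0$, and $L(d/du)F=0$. Distributional solutions of such an equation are exponential polynomials. Therefore

$$f(\cdot,x_{-s})\prod_iA_i\ \text{ agrees almost everywhere on $I$ with an entire function.} \tag{A.4}$$

*Step 5: matching the splits.* Let $j$ be a sharp node of $f$. For a set of $x_{-s_j}$ of positive measure, $f$ jumps at $c_j$. If $I$ could be chosen with $c_j$ in its interior, this would contradict (A.4). Hence some node $i$ of $f_n$ on variable $s_j$ has $(c_i^*,w_i^*)=(c_j,0)$.

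Let $j$ be smooth, and choose $I$ and $x_{-s_j}$ within the cell of Step 2. By (A.4) and the identity theorem, the pole $\zeta_k$ is a zero of some $A_i$. Hence some node $i$ on variable $s_j$ has $c_i^*=c_j$ and $0<w_i^*<\infty$, with $w_i^*/w_j$ rational.

The $N$ pairs $(s_j,c_j)$ are distinct, and $f_n$ has at most $N$ splits. The matching is therefore a bijection. In particular, all gates of $f_n$ converge to gates with finite parameters, and these limits satisfy (G3).

*Step 6: leaf values and slopes.* The leaf vectors $\beta_n$ are bounded. This is clear if $\bar\beta<\infty$. Otherwise, by (G4), the sharp limits use distinct variables. All splits of the hardened limit then use distinct coordinates and cross the box, so no leaf is empty. By Step 1, the limiting leaf functions are linearly independent. If $|\beta_n|\to\infty$ along a subsequence, dividing $f_n$ by $|\beta_n|$ would give a nontrivial relation among them.

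We may thus assume that $f_n$ converges in parameter to a tree $f^*$ with $f^*=f$ almost everywhere. Choose a positive integer $M$ such that the slope matched to each smooth node $j$ is $M_j\gamma_j/M$, with $M_j$ an integer. The functions $Y_j=\exp\{-\gamma_j(x_{s_j}-c_j)/M\}$ are algebraically independent. On a cell where $D_j$ is a nonzero polynomial, $f=f^*$ becomes an identity of rational functions,

$$R+\frac{D_j}{1+Y_j^{M}}=R^*+\frac{D^*}{1+Y_j^{M_j}},$$

where $R,R^*,D_j,D^*$ do not involve $Y_j$. Comparing reduced denominators in $Y_j$ gives $M_j=M$. So $f$ and $f^*$ have the same set of gates.

*Step 7: the architecture.* Harden both trees, using the same new coordinate for the same gate. By algebraic independence, the hardened trees agree almost everywhere. Their common function takes $N+1$ distinct values on sets of positive measure, and each tree has $N+1$ leaves. They therefore have the same leaf boxes and leaf values.

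Let $\Pi$ be the hyperplane of the root split of the hardened $f^*$. It crosses the whole box and cuts no leaf. If $\Pi$ crosses the box of a node of the hardened $f$, then $\Pi$ occurs as a split in the subtree of that node. Otherwise we could descend to a leaf that it cuts.

By (G2), $\Pi$ occurs at most once in the hardened $f$, so it cannot cross the boxes of two siblings. It follows that every node whose box it crosses is a parent that splits the same coordinate as $\Pi$. The root is such a node.

If the root split were not $\Pi$, then $\Pi$ would cross the box of one child. The root and that child would split the same coordinate. They would be sharp nodes on the same variable, contrary to (G4). The root splits therefore agree, and induction on the two subtrees shows that the trees coincide. This proves (R1).

*Step 8: openness.* Let $\psi_0$ be any regular parameter, take $U$ from Lemma 3, and let $\psi$ be close to $\psi_0$.

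The sharp nodes of $\psi$ are sharp at $\psi_0$, so Lemma 2 gives (R2) at $\psi$. For (R3), apply Lemma 3 to $\psi^*=\psi+av$, where $v$ moves only leaves and smooth nodes of $\psi$, and let $a\to0$.

By (R1) at $\psi_0$, every tree in $\mathcal C_N$ that is close enough in probability to $H(\cdot;\psi_0)$ has the true architecture and a parameter in $U$. This eventually applies to any sequence converging to $H(\cdot;\psi)$. By Lemma 3, every limit point of its parameters equals $\psi$. So (R1) holds at $\psi$.

Finally, for smooth trees (G4) is vacuous, and (G1)–(G3) exclude only countably many hyperplanes in $(\beta,c,\gamma)$. Q.E.D.

### Appendix A.3. Proof of Theorem 2

Let $\mathcal H_n$ be the set of differences of two trees in $\mathcal C_n$. Define

$$\Gamma_n=\sup_{h\in\mathcal H_n}\frac{\big(\sum_t\varepsilon_th(x_t)\big)^2}{\sum_th(x_t)^2},\qquad 0/0=0.$$

We first bound $\Gamma_n$. There are at most $(8m)^{2n}$ pairs of architectures. For each pair, the sets $\{h>u\}$, $u\in\mathbb R$, are described by $O(n)$ parameters and operations. By (P2) and Sauer's lemma, all these sets together have at most

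$$\exp\{Cn^4\log(Tm)\} \tag{A.5}$$

traces on $T\ge2$ points.

For a deterministic level $L=L_T$, let $\bar\varepsilon_t$ be $\varepsilon_t1\{|\varepsilon_t|\le L\}$ minus its mean. Apply Hoeffding's inequality conditionally on the regressors, followed by a union bound and the Borel–Cantelli lemma. Almost surely, for large $T$, every $n\ge1$ and every such trace $A$ satisfy

$$\Big|\sum_{t\in A}\bar\varepsilon_t\Big|\le CLn^2\sqrt{|A|\log(Tm)}.$$

Let $h_{(1)}\ge\dots\ge h_{(T)}$ be the ordered positive parts of the $h(x_t)$. Then

$$\int_0^\infty\sqrt{\#\{t:h(x_t)>u\}}\,du=\sum_ih_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\Big((1+\log T)\sum_th(x_t)^2\Big)^{1/2}.$$

Write the positive and negative parts of $h$ as integrals of indicators of their level sets. Use the Cauchy–Schwarz inequality for $\varepsilon_t-\bar\varepsilon_t$. This gives, for all $n$ simultaneously,

$$\Gamma_n\le CL^2n^4\log T\log(Tm)+2\sum_t(\varepsilon_t-\bar\varepsilon_t)^2. \tag{A.6}$$

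Fixing $L$, applying the strong law and then letting $L\to\infty$ shows that $\Gamma_N=o(T)$ almost surely.

Under Assumption 3, take $L=T^{1/q}$. Almost surely, $\max_{t\le T}|\varepsilon_t|\le L$ for large $T$. Then $\varepsilon_t-\bar\varepsilon_t=O(L^{1-q})$ uniformly in $t$, and the last sum in (A.6) tends to zero. Hence $\sup_n\Gamma_n/n^4=o(\lambda_T)$.

Put $f_T=H(\cdot;\psi_T)$, which belongs to $\mathcal C_N$ for large $T$. For $f\in\mathcal C_n$ with $n\ge N$, and $h=f-f_T$,

$$Q_T(f)-Q_T(f_T)=\sum_th(x_t)^2-2\sum_t\varepsilon_th(x_t)\ge\tfrac12\sum_th(x_t)^2-2\Gamma_n. \tag{A.7}$$

For large $T$, we have $\lambda_T(n^4-N^4)>2\Gamma_n+1$ for every $n>N$. So the penalized NLSE eventually belongs to $\mathcal C_N$.

For either estimator, $Q_T(\hat f)-Q_T(f_T)\le o(T)$. By (A.7), $\sum_t(\hat f-f_T)(x_t)^2=o(T)$. Thus $P_T(|\hat f-f_T|>\delta)\to0$ for each $\delta>0$. By (A.5), (P3) and the Borel–Cantelli lemma, the same holds with $P$ in place of $P_T$. Almost surely, therefore, $\hat f\to H(\cdot;\psi_0)$ in probability under $p$. Condition (R1) gives the first assertion.

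On the same almost sure event, the argument applies to every sequence of trees whose criterion is at most that of $f_T$. For large $T$, all such trees therefore have the true architecture and lie in any given compact neighborhood of $\psi_0$. If $\psi_0$ is smooth, the criterion is continuous on a small such neighborhood, so its infimum is attained. Q.E.D.

### Appendix A.4. Proof of Theorem 3

We use the standard shell argument, as in Kim and Pollard (1990). By Theorem 2, with probability tending to one, $\hat\psi$ lies in $U$ and minimizes $Q_T$ over $U$ to within $\eta_T$. Put $h_\psi=H(\cdot;\psi)-f_T$ and

$$M_T(\psi)=\sum_t\big[h_\psi(x_t)^2-2\varepsilon_th_\psi(x_t)\big].$$

The functions $h_\psi$ are uniformly bounded on $U$. The map $h\mapsto h^2-2\varepsilon h$ thus has Lipschitz constant $C+2|\varepsilon|$, which is square integrable and independent of $x$. Lemma 4 and (P4) give

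$$E\sup_{\psi\in U:\ d(\psi,\psi_T)\le\delta}\big|M_T(\psi)-T\|h_\psi\|^2\big|\le C\sqrt T\,\delta. \tag{A.8}$$

On the shell $2^{i-1}<\sqrt T\,d(\psi,\psi_T)\le2^i$, Lemma 3 gives $T\|h_\psi\|^2\ge\kappa4^{i-1}$. For large $i$, Markov's inequality bounds the probability that $M_T\le1$ somewhere on this shell by $C2^{-i}$. Summing over the shells gives $d(\hat\psi,\psi_T)=O_p(T^{-1/2})$. The rates follow from (A.3). The bound (A.8) also gives $M_T(\hat\psi)=O_p(1)$. Q.E.D.

### Appendix A.5. Proof of Theorem 4

Fix $L\ge1$ and work on the set $d(\psi,\psi_T)\le\delta=L/\sqrt T$. Constants may depend on $L$. Define $V_j$ with center $c_{jT}$ and scale $\ell_j=w_{jT}+\bar e_j$, where $\bar e_j$ is given by (A.3). For $j\in\mathbb J$, we have $\bar e_j/w_{jT}\to0$. Lemma 1 gives

$$|g_j-g_{jT}|\le CT^{-1/2}V_j\ \text{ for all } j,\qquad |S_T|\le C\Big(1+\sum_{j\in\mathbb J}V_j\Big). \tag{A.9}$$

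*The information matrix.* With $z=(x_{s_j}-c_{jT})/w_{jT}$, the part of $S_T$ belonging to node $j$ is

$$-w_{jT}^{-1/2}D_j\,\big(\Lambda'(z),\ z\Lambda'(z)\big).$$

We have $\int\Lambda'^2=1/6$, $\int z\Lambda'^2=0$ and $\int z^2\Lambda'^2=(\pi^2-6)/18$. Lemma 2 gives the stated blocks for the nodes sharp at $\psi_0$, and (A.2) shows that the cross blocks vanish. The remaining block converges by bounded convergence and is positive definite by (R3).

Since $\sup_x|S_T(x)|^2/T\to0$, Chebyshev's inequality and the Lindeberg theorem give

$$T^{-1}\sum_tS_T(x_t)S_T(x_t)'\xrightarrow{p}\mathcal I,\qquad Z_T:=T^{-1/2}\sum_t\varepsilon_tS_T(x_t)\xrightarrow{d}\mathrm N(0,\sigma^2\mathcal I). \tag{A.10}$$

*Expansion of the criterion.* Define $v$ from $\psi$ in the same way as $\hat v$ from $\hat\psi$. It is bounded on our set. Let $\psi^\flat$ be $\psi$ with the leaves and the nodes in $\mathbb J$ reset to their values at $\psi_T$. Write

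$$\Delta=H(\cdot;\psi)-H(\cdot;\psi^\flat)=T^{-1/2}v'S_T+R.$$

Apply (A.1) to $\Delta$. Replace its leaf functions and the $\tilde D_j$ by their values at $\psi_T$, and expand the gates in $\mathbb J$ to first order. Since $D_j$ does not involve $g_j$, Lemma 1 and (A.9) give

$$|R|\le\bar R:=\frac CT\Big[\sum_jV_j+\sum_{i\ne j}V_iV_j+\sum_{j\in\mathbb J}w_{jT}^{-1/2}V_j\Big].$$

By (A.2),

$$TE\bar R^2\le C\Big[T^{-1}+\sum_{j\in\mathbb J}(Tw_{jT})^{-1}\Big]\to0.$$

Hence $\sum_tR(x_t)^2=o_p(1)$ uniformly.

The functions $\sqrt TR=\sqrt Th_\psi-\sqrt Th_{\psi^\flat}-v'S_T$ have bracketing numbers at most $(C/u)^C$ at sizes $u\le1$. This follows from Lemma 4 and the boundedness of $v$ and $E|S_T|^2$. Their envelope tends to zero in $L^2$, so (P4) gives $\sum_t\varepsilon_tR(x_t)=o_p(1)$ uniformly.

Finally,

$$T|\Delta\,h_{\psi^\flat}|\le C\Big(1+\sum_{i\in\mathbb J}V_i\Big)\sum_{j\notin\mathbb J}V_j,$$

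and the expectation of the right side tends to zero by (A.2). Combining these bounds with (A.10), we obtain, uniformly,

$$M_T(\psi)-M_T(\psi^\flat)=\sum_t\big[\Delta^2+2\Delta h_{\psi^\flat}-2\varepsilon_t\Delta\big](x_t)=v'\mathcal Iv-2v'Z_T+o_p(1).$$

*Conclusion.* Compare $\hat\psi$ with the parameter that has the same $\psi^\flat$ and has $v=\mathcal I^{-1}Z_T$. By the proof of Theorem 3 and (A.10), both are admissible and lie in our set with probability arbitrarily close to one, for large $L$ and $T$. Near-minimality gives

$$(\hat v-\mathcal I^{-1}Z_T)'\,\mathcal I\,(\hat v-\mathcal I^{-1}Z_T)\le\eta_T+o_p(1).$$

The result follows from (A.10). Q.E.D.

### Appendix A.6. Proof of Theorem 5

Let $w_j^\circ=\max(w_{jT},b_T/T)$. By compactness, it suffices to treat subsequences along which $\psi_T$ tends to a regular $\psi_0$, $Tw_{jT}\to\tau_j$ and $w_{jT}/w_j^\circ\to r_j\in[0,1]$.

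Let $\psi^\circ$ be $\psi_T$ with widths $w_j^\circ$. Then $\psi^\circ\to\psi_0$ and $Tw_j^\circ\to\infty$ for every $j$. The first limit in (A.10) applies to its score vector $S_T^\circ$. The limit $\mathcal I^\circ$ is positive definite and block diagonal, and its blocks include those of $\mathcal I$.

We have $|\tilde\theta_j-\theta_j^\circ|\le|\hat\theta_j-\theta_{jT}|=O_p(\sqrt{w_j^\circ/T})$. Let $W$ be diagonal, with entries $1$ for the leaves and $\sqrt{w_j^\circ}$ for the coordinates of node $j$. Lemma 1 gives, uniformly in $x$,

$$|W\nabla H(x;\tilde\psi)-S_T^\circ(x)|\le O_p\Big(\max_j(Tw_j^\circ)^{-1/2}\Big)\Big(1+\sum_jV_j(x)\Big),$$

where $V_j$ has center $c_{jT}$ and scale $w_j^\circ$. Hence $T^{-1}W\tilde JW\to\mathcal I^\circ$ in probability. Also $\hat\sigma^2\to\sigma^2$ in probability, because $M_T(\hat\psi)=O_p(1)$.

By Theorem 4, the studentized error tends to $\mathrm N(0,1)$ for a leaf value and to $\mathrm N(0,r_j)$ for a coordinate of $j\in\mathbb J$. For $j\notin\mathbb J$, the error is $O_p(1/T)$ and the standard error has order $\sqrt{b_T}/T$, so their ratio tends to zero. The limiting coverage is at least $1-\alpha$ in every case, with equality for the leaves. Q.E.D.

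### Appendix A.7. Proof of Theorem 6

The constants in (A.5) and (A.6) do not depend on the number of regressors. Replace $m$ by $m+m_T$ in Appendix A.3. The stated growth conditions then give, almost surely, $N(\hat f)\le N$ for large $T$ and

$$P\big(|\hat f-H(\cdot;\psi_0)|>\delta\big)\to0\qquad\text{for all }\delta>0.$$

The tree $\hat f$ uses at most $N$ additional regressors. Relabel them as coordinates among $m+1,\dots,m+N$. By the lower bound on the conditional laws, the relabeled trees converge to $H(\cdot;\psi_0)$ in probability under the product of $p$ and the uniform density on $(0,1)^N$.

This product satisfies Assumption 1, and $\psi_0$ remains generic for it. By Theorem 1, $\hat f$ eventually has the true architecture and $\hat\psi\to\psi_0$. The existence argument is unchanged. The proofs of Theorems 3 and 4 use only this consistency and near-minimality over $U$, so they also apply. Q.E.D.
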